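# Online anomaly detection across unknown breakpoints: finite-sample FDR control and the minimal decision delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online anomaly detection is studied for time series whose reference distribution changes at unknown breakpoints. The existing guarantee for breakpoint based detection is asymptotic and requires exact breakpoints, exact scores and true labels. A detector is constructed that controls the false discovery rate (FDR) at every horizon without these requirements. For Gaussian segments, the decision delay needed to reach the power of an oracle is determined with its sharp constant. If anomalies have frequency $\pi$ and segments have length at least $\pi^{-a}$, the critical delay is $(1-a)/a$ for shifts in the mean. It is an explicit multiple of $\log(1/\pi)$ when the variance also shifts. One detector attains both boundaries.

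**Keywords:** anomaly detection, time series, breakpoints, FDR, minimax lower bound.

## 1. Introduction

An anomaly detector raises an alarm when an observation departs from a reference behavior. When that behavior can change, a surprising observation may be either an anomaly or the first point of a new regime. The detector has to wait for further data to tell them apart, and it has to keep false alarms under control.

Krönert, Hattab and Celisse [1] address this problem with a breakpoint based detector, BKAD, which extends their work on stationary series [2]. Their Theorem 1 and Corollary 1 state that the false discovery proportion (FDP) of an idealized BKAD converges to $(1-\pi)\alpha$. The result assumes that:

- all breakpoints are recovered exactly after a fixed delay;
- the estimated score equals an oracle score once a segment is long enough;
- the calibration set is built from the true labels;
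- $\pi$ is known and an approximate identity for the power holds.

The authors note that these conditions fail in practice, and they observe an FDR above the nominal level. The delay that is really needed is left open.

Other work treats parts of the problem. Online testing rules [3–6] start from valid $p$-values or a consistent model, which past data do not supply just after a breakpoint. Feedback rules [7–9] use revealed labels. Roquain and Verzelen [10] determine when an oracle can be matched if the Gaussian null is unknown, but in an offline problem with a single null. Outliers and shifts are handled jointly in [11–14], and outliers in non-stationary series in [15], under criteria other than the FDR of the anomalies. To our knowledge, the smallest delay compatible with FDR control has not been identified.

**This paper makes three contributions.**

- A supervision rule gives FDR control at every horizon to any base detector, including BKAD with an inexact segmentation (Theorem 1). With delayed labels, as in [1], nothing is assumed about the breakpoints or the score. Labels can be replaced by a minimal segment length and a tail bound on the score.
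- For Gaussian segments, a detector that uses no labels matches the oracle whenever an explicit inequality between the delay, the segment length and $\pi$ holds (Theorem 2).
- When the inequality is reversed, no detector does better than a trivial one, even if it is given the past labels and breakpoints (Theorem 3).

Several tools are borrowed. The wealth account comes from alpha-investing [3], and martingale bounds on the FDP from [16, 17]. Windows on both sides of a point appear in [18], and they are combined here by the intersection–union principle [19]. Robust plug-in scores and the comparison with an oracle follow [10]. The lower bound uses the risk of [20] and a change of measure in the style of [21].

Section 2 describes the model and the detector. Section 3 states the results and discusses their hypotheses. The proofs are in Appendix A.

## 2. Anomaly detection with delayed checks

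### 2.1 Model and criteria

The model is Definition 1 of [1]. Deterministic breakpoints $1=\tau_1<\tau_2<\cdots$ cut the positive integers into segments, and $i(t)$ is the segment containing $t$. The pairs $(A_t,X_t)$ are independent, with $A_t\sim\mathrm{Ber}(\pi)$. Given $A_t=j$, the observation $X_t$ has law $\mathcal P_{j,i(t)}$. It is an anomaly if $A_t=1$.

A detector with **delay** $d$ gives $X_t$ a final status $\delta_t\in\{0,1\}$ at time $t+d$. Write

$$R_T=\sum_{t\le T}\delta_t,\qquad FP_T=\sum_{t\le T}(1-A_t)\delta_t,\qquad N_T=\sum_{t\le T}A_t,$$

$$FDP_T=\frac{FP_T}{R_T\vee1},\qquad FNP_T=\frac{\sum_{t\le T}A_t(1-\delta_t)}{N_T\vee1}.$$

The expectations of the last two quantities are $FDR_T$ and $FNR_T$.

### 2.2 Description of the method

Alarms are raised quickly and checked later. The check never changes a status and is used only for accounting. Fix integers $w\ge\max(d,1)$ and $G\ge1$. Each level $g\in\{1,\dots,G\}$ has two components.

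1. **Proposals.** $C_t(g)\in\{0,1\}$ is any function of the data available at time $t+d$. For example, it may be the status given by BKAD at its $g$-th setting.
2. **Checks.** $H_t(g)\in\{0,1\}$ is a function of $(A_s,X_s)_{|s-t|\le w}$ that is known at time $t+w$. For known numbers $\psi_g$, it satisfies

$$\mathbb P(A_t=0,\ H_t(g)=1)\le\psi_g\quad\text{for all }t.\tag{Check}$$

Let $U_t(g)=C_t(g)(1-H_t(g))$ indicate an unconfirmed proposal, with $U_t(g)=0$ for $t\le0$. Choose $\beta\in(0,\alpha)$, $\theta\in(0,1]$, $B>0$ and an integer $M\ge1$, and set

$$Y_t(g)=\beta C_t(g)-U_{t-w}(g)-(1+\theta)\psi_g .$$

**Algorithm 1.** Draw $K_1,\dots,K_G$ uniformly in $\{1,\dots,M\}$, independently of each other and of the data. Start with $g=1$, $W=B$, $k=0$. For $t=1,2,\dots$, do the following at time $t+d$.

1. Set $k\leftarrow k+C_t(g)$ and $\delta_t\leftarrow C_t(g)\mathbf 1[k\ge K_g]$.
2. Set $W\leftarrow W+Y_t(g)$. If $k<K_g$, set $W\leftarrow\min(W,B)$.
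3. If $W<0$, set $g\leftarrow g+1$, $W\leftarrow B$, $k\leftarrow0$.

No alarm is raised once $g>G$.

The points processed at level $g$ form **run** $g$. Each run begins with a silent warm-up of random length. This randomization is what turns a bound with an additive constant into exact FDR control.

### 2.3 Construction of the checks

Let $\overline a(x;y_1,\dots,y_w)$ be a nonconformity measure. Define

$$S_t^-=\overline a(X_t;X_{t-w},\dots,X_{t-1}),\qquad S_t^+=\overline a(X_t;X_{t+1},\dots,X_{t+w}),$$

with $S_t^-=+\infty$ for $t\le w$. For thresholds $z_g$, the **two-sided check** is $H_t(g)=\mathbf 1[\min(S_t^-,S_t^+)\ge z_g]$.

**Proposition 1 (Valid checks).**

(a) If labels are revealed within $w$ steps, then $H_t(g)=A_t$ satisfies (Check) with $\psi_g=0$.

(b) Suppose that every segment has at least $2w$ points. Suppose also that, for each $i$,
$$\mathbb P(\overline a(X'_0;X'_1,\dots,X'_w)\ge z_g)\le\psi_g$$
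when the $X'_j$ are independent, $X_0'\sim\mathcal P_{0,i}$, and the others have law $(1-\pi)\mathcal P_{0,i}+\pi\mathcal P_{1,i}$. Then the two-sided check satisfies (Check).

(c) Suppose that $\pi\le\bar\pi$, and that each $\mathcal P_{0,i}$ is the image of one law $\mathcal P_0$ under a bijection that leaves $\overline a$ invariant when applied to all its arguments. Draw $X'_0,\dots,X'_w$ iid from $\mathcal P_0$. Let $\mathcal J$ contain each $j\in\{1,\dots,w\}$ independently with probability $\bar\pi$, and assume that
$$\overline a^+=\sup\{\overline a(X'_0;y):\ y_j=X'_j\text{ for }j\notin\mathcal J\}$$
is measurable. Then $\psi_g=\mathbb P(\overline a^+\ge z_g)$ satisfies the tail bound in (b), whatever the laws $\mathcal P_{1,i}$.

In (c), $\mathcal P_0$ need not be known. An independent clean sample from any one reference distribution provides iid copies of $\overline a^+$. Taking for $\psi_g$ the binomial upper confidence limits at level $\eta/G$ makes (Check) hold with probability at least $1-\eta$. This adds at most $\eta$ to the FDR, as in calibration-conditional conformal inference [22].

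## 3. Theoretical results

### 3.1 FDR control at every horizon

**Theorem 1 (Finite-sample control).** Assume (Check) and set $b=B+9w/\theta$. For any proposals, Algorithm 1 has the following properties.

(i) There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le Gb$ such that
$$FP_T\le\beta R_T+\Delta\quad\text{for all }T.$$
In particular, $\limsup_T FDP_T\le\beta$ almost surely on $\{R_T\to\infty\}$.

(ii) For every $T$, $\ \mathbb E(FDP_T-\beta)_+\le2G\sqrt{b/M}$. Hence, if $M\ge4G^2b/(\alpha-\beta)^2$,
$$FDR_T\le\alpha\quad\text{for all }T.$$

The next result shows that supervision costs a bounded number of alarms when one level has a favorable drift.

**Proposition 2 (Cost of supervision).** Suppose that $C_t(g)$ is a function of $X_{t-w},\dots,X_{t+d}$ and is nonincreasing in $g$. Suppose that for some level $g$ and every finite interval $\mathcal I$ of positive integers,

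$$\sum_{t\in\mathcal I}\Big[(1+\theta)\big(\mathbb EU_{t-w}(g)+\psi_g\big)-(1-\theta)\beta\,\mathbb EC_t(g)\Big]\le b_0.\tag{1}$$

Then, with probability at least $1-5wM\exp\{-\theta(B-b_0-6w)/(5w)\}$, level $g+1$ is never reached. On this event, all but at most $gM$ of the points with $C_t(g)=1$ receive an alarm.

### 3.2 A detector for Gaussian segments

From now on $\mathcal P_{0,i}=\mathcal N(\mu_i,\sigma_i^2)$ with unknown parameters, and $x_t=(X_t-\mu_{i(t)})/\sigma_{i(t)}$. Let $\Phi$, $\bar\Phi$ and $\phi$ be the standard normal distribution function, tail and density.

**Definition 1 (Return detector).** Fix integers $n\ge10$ and $0\le d\le n^2$, and set

$$\kappa=n^{-2},\quad\gamma=1-20\kappa,\quad z_g=\gamma^{-g},\quad\psi_g=2\bar\Phi(z_{g-1})+2e^{-2n},$$

$$w=n^5,\quad G=n^3,\quad\theta=1/n,\quad\beta=\alpha(1-1/n),\quad B=6wn^2,\quad M=\left\lceil\frac{4G^2b}{(\alpha-\beta)^2}\right\rceil.$$

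For a window $y$ with order statistics $y_{(j)}$, let

$$m(y)=y_{(\lceil w/2\rceil)},\qquad s(y)=\frac{y_{(\lceil3w/4\rceil)}-y_{(\lceil w/4\rceil)}}{2\Phi^{-1}(3/4)}.$$

The two-sided check is used with $\overline a(x;y)=|x-m(y)|/s(y)$, set to $0$ if $s(y)=0$. For $y=(X_{t-w},\dots,X_{t-1})$, put $e_{t,j}=(X_{t+j}-m(y))/s(y)$ and

$$C_t(g)=\mathbf 1\Big[|e_{t,0}|\ge z_{g+2}\ \text{ and }\ \|(e_{t,1},\dots,e_{t,d})\|_2\le\sqrt d+\log n\Big].$$

Set $C_t(g)=0$ if $t\le w$ or $s(y)=0$. The return detector is Algorithm 1 with these choices.

A point is therefore proposed when it leaves the previous regime and the next $d$ points return to it. No breakpoint is estimated and no label is used.

**Corollary 1.** If $\pi\le n^{-2}$ and every segment has at least $2w$ points, the return detector satisfies $FDR_T\le\alpha$ for all $T$. This holds for all jump sizes and all laws $\mathcal P_{1,i}$.

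### 3.3 The minimal delay

To study power, the standardized anomalies are given a common unknown law $Q$, and every segment has at least $L$ points. Two classes of series are considered. In **(Mean)** the $\sigma_i$ are all equal, and in **(MeanVar)** they are arbitrary. Define

$$\Lambda=\log\frac1\pi,\qquad J=\log\frac1{\pi L},\qquad I_d(z)=\begin{cases}\dfrac{d\,z^2}{2(d+1)}&\text{in (Mean)},\\[2mm]\dfrac d2\log\Big(1+\dfrac{z^2}{d+1}\Big)&\text{in (MeanVar)}.\end{cases}$$

Up to lower-order factors, $e^{-I_d(z)}$ is the largest probability with which a new segment imitates an anomaly of size $z$ followed by $d$ normal points. The quantity $e^{-J}$ compares the frequency of anomalies with that of breakpoints.

The benchmark is an oracle that knows every breakpoint and parameter, and raises an alarm when $|x_t|\ge z$. With

$$u(z)=2\bar\Phi(z),\qquad q(z)=Q(|x|\ge z),\qquad\rho(z)=(1-\pi)u(z)+\pi q(z),$$

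its long-run power is $q(z)$ and its long-run FDP is $(1-\pi)u(z)/\rho(z)$.

Limits below are taken as $\pi\to0$, with $\alpha,\varepsilon\in(0,1)$ fixed. All other quantities, including $Q$ and the breakpoints, may vary with $\pi$.

**Theorem 2 (Oracle power).** Let $\Lambda\le n\le\Lambda^2$, $d\le n^2$, $L\ge n^8$ and $\pi T\ge n^{19}$. Let $z>0$ satisfy $q(z)\ge\varepsilon$, $(1-\pi)u(z)/\rho(z)\le\alpha-\varepsilon$ and

$$I_d(z)\ge J+\varepsilon\Lambda.\tag{Delay}$$

Then the return detector satisfies

$$FNP_T\le1-q(z)+o_{\mathbb P}(1).$$

Moreover, with probability tending to one, it raises infinitely many alarms and $\limsup_{t\to\infty}FDP_t\le\alpha$.

The detector does not know $z$, $Q$, $L$ or the class of the series. It depends on $\pi$ only through the loose constraint on $n$.

**Theorem 3 (Lower bound).** Let $0\le d<L$ and $\pi T\to\infty$. Let $z>0$ satisfy

$$I_d(z)\le J-\varepsilon\Lambda\qquad\text{or}\qquad z^2\le(2-\varepsilon)\Lambda.$$

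Then there is a law $Q$ on $[z,\infty)$ such that every detector with delay $d$, possibly randomized, satisfies

$$\sup\,(FDR_T+FNR_T)\ge1-o(1).$$

The supremum is over the series of the class with anomaly law $Q$ and segments of at least $L$ points. The bound remains true if the detector knows $\pi$, $L$ and $Q$, and if $\delta_t$ may use all labels, breakpoints and parameters before time $t$.

The case $z^2\le(2-\varepsilon)\Lambda$ is the classical sparse boundary [20] and is included for completeness. The new obstruction is the one involving $I_d$.

**Corollary 2 (Sharp boundaries).** Let $L=\lceil\pi^{-a}\rceil$ with $a\in(0,1)$ fixed, let $n=\lceil\Lambda\rceil$, and let $\pi T\ge n^{19}$. Consider anomalies of standardized size at least $\sqrt{2r\Lambda}$, with $r>0$ fixed. Define

$$r^*=\begin{cases}\max\Big\{1,\ (1-a)\dfrac{d+1}d\Big\}&\text{in (Mean), with }d\ge1\text{ fixed},\\[2mm]\max\Big\{1,\ \dfrac\nu2\big(e^{2(1-a)/\nu}-1\big)\Big\}&\text{in (MeanVar), with }d/\Lambda\to\nu\in(0,\infty).\end{cases}$$

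If $r>r^*$, the return detector has $FDR_T\le\alpha$ and $FNR_T\to0$. If $r<r^*$, every detector has worst-case $FDR_T+FNR_T\ge1-o(1)$.

Furthermore, the conclusion of Theorem 2 holds for every $Q$, without assuming (Delay), when

$$d>\frac{1-a}a\ \text{ in (Mean)},\qquad\frac\nu2\log\Big(1+\frac2\nu\Big)>1-a\ \text{ in (MeanVar)}.$$

If the relevant inequality is strictly reversed, no detector with $FDR_T\le\alpha$ matches the oracle for every $Q$.

For example, take $a=1/2$. Two further observations suffice for shifts in the mean, however rare the anomalies are. If the variance may also shift, the critical delay is about $0.80\log(1/\pi)$. With $d=0$, Theorem 3 shows that anomalies of any prescribed size can be undetectable for every $a<1$.

### 3.4 Discussion of the hypotheses

Theorem 1 concerns the supervised detector and does not assert that BKAD alone controls the FDR. Combined with Proposition 1(a), it uses the same label information as [1] and none of the other three hypotheses listed in Section 1. In this case the account is close to existing feedback rules [7, 8].

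Without labels, some knowledge of the reference distributions is unavoidable, since the contaminated law could itself be the reference. Proposition 1(c) requires only a common shape and a clean sample. The Gaussian detector requires no such sample.

The results have the following limits. Optimality is proved only for Gaussian segments, and the critical case $I_d(z)=J+o(\Lambda)$ is not settled. The window, the warm-up and the required number of anomalies are polylogarithmic in $1/\pi$, but the exponents are large and have not been optimized. Definition 1 is therefore not a practical tuning, and no experiments are reported. Finally, a long period without detectable anomalies can exhaust all $G$ levels.

## 4. Conclusion

FDR control across unknown breakpoints does not require recovering them. It holds at every horizon once alarms are checked afterwards and charged to an account. For Gaussian segments, the remaining cost of the breakpoints is described by the comparison of $I_d(z)$ with $\log(1/(\pi L))$. Sharp boundaries for other noise laws and for dependent observations remain open.

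## Appendix A. Proofs

Three classical results are used.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
- **DKW inequality** [23]. For $k$ iid real variables with any distribution function $F$, $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2kx^2}$.
- **Anderson's inequality** [24]. Translating a centered Gaussian vector cannot increase the probability of a centered ball.

### A.1 Proof of Proposition 1

Part (a) is immediate. For (b), a point in a segment of at least $2w$ points has $w$ neighbors in that segment on at least one side. This side is deterministic, and $H_t(g)=1$ forces the corresponding score to be at least $z_g$.

For (c), apply the inverse bijection to all $w+1$ points. Since $\pi\le\bar\pi$, the anomalous positions can be coupled to form a subset of $\mathcal J$. The score is then at most $\overline a^+$. ∎

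### A.2 Proof of Theorem 1

Let $\mathcal F_t$ be generated by $K_1,\dots,K_G$ and $(A_s,X_s)_{s\le t}$. Everything computed by Algorithm 1 for point $t$ is $\mathcal F_{t+d}$-measurable.

**Lemma 1.** Let $\xi_t\in[-1,1]$ be a function of $(A_s,X_s)_{|s-t|\le\ell}$, and let $\zeta$ be a stopping time. Define

$$Z=\sup_{t\ge\zeta}\sum_{\zeta<s\le t}\big(\xi_s-\mathbb E\xi_s-\theta\,\mathbb E|\xi_s|\big),$$

with $Z=0$ if $\zeta=\infty$. Then, for $x\ge0$,

$$\mathbb EZ\le2\ell+\frac{2\ell+1}\theta,\qquad\mathbb P\Big(Z>2\ell+\frac{(2\ell+1)x}\theta\Big)\le(2\ell+1)e^{-x}.$$

*Proof.* Denote the summand by $\tilde\xi_s$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\theta\tilde\xi_s}\le1$.

Condition on $\mathcal F_\zeta$. The first $\ell$ summands total at most $2\ell$. The others are independent of this past, and they split into $2\ell+1$ residue classes of independent variables. By Ville's inequality, the supremum of the partial sums of one class exceeds $x/\theta$ with probability at most $e^{-x}$. Its mean is therefore at most $1/\theta$. Summing over the classes gives both claims. ∎

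**Step 1: One run.** Fix $g$ and omit it from the notation. Let $t_0$ be the first alarm of run $g$, with $t_0=\infty$ if there is none. Suppose that $t_0\le T$, and let $t$ be the last point of the run not exceeding $T$. Write $R^{(g)}$ and $FP^{(g)}$ for the numbers of alarms and false alarms of the run up to $T$.

The account is at most $B$ before $t_0$ is processed, and it is not capped afterwards. It is nonnegative before $t$ is processed. Hence

$$\sum_{s=t_0}^{t-1}U_{s-w}+(1+\theta)\psi_g(t-t_0)\le B+\beta R^{(g)}.\tag{2}$$

Put $F_s=(1-A_s)H_s$, so that $(1-A_s)C_s\le U_s+F_s$ and $\mathbb EF_s\le\psi_g$. Let $Z_g$ be the variable of Lemma 1 for $\xi=F$, $\ell=w$ and $\zeta=t_0+d$. Bounding the last $w+1$ points and the first $d+1$ values of $F_s$ by one gives

$$FP^{(g)}\le(w+1)+\sum_{s=t_0}^{t-w-1}U_s+(d+1)+Z_g+(1+\theta)\psi_g(t-t_0).$$

By (2), $FP^{(g)}\le\beta R^{(g)}+\Delta_g$ with $\Delta_g=B+2w+2+Z_g$. This also holds if $t_0>T$. The variable $\Delta_g$ does not depend on $T$, and

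$$\mathbb E\Delta_g\le B+4w+2+(2w+1)/\theta\le b.$$

Taking $\Delta=\sum_g\Delta_g$ proves (i).

**Step 2: A run rarely has a small positive number of alarms.** Condition on the data and on $K_1,\dots,K_{g-1}$, which fixes the start of run $g$. Consider the reference run with the same start and $K_g=\infty$, whose account is always capped. Let $\tilde N$ be its number of proposals up to its end or up to $T$, whichever comes first. This number does not depend on $K_g$.

The two runs coincide before the $K_g$-th proposal, and from then on the real account is at least the reference account. So $R^{(g)}=0$ if $K_g>\tilde N$, and $R^{(g)}\ge\tilde N-K_g+1$ otherwise. For any $y>0$, the event $1\le R^{(g)}<y$ therefore allows fewer than $y$ values of $K_g$. Its probability is at most $y/M$.

**Step 3: Conclusion.** By (i),

$$(FDP_T-\beta)_+\le\mathbf 1[1\le R_T<y]+\Delta/y.$$

By Step 2 and a union bound over the runs, the expectation is at most $Gy/M+Gb/y$. The choice $y=\sqrt{bM}$ proves (ii). ∎

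### A.3 Proof of Proposition 2

The cap can reduce the account only at a proposal of the warm-up, because $Y_t\le0$ when $C_t=0$. During run $g$, the account after point $t$ therefore equals $B+\sum_{t'<s\le t}Y_s$. Here $t'$ is either the point preceding the run or one of its first $M-1$ proposals. For each of these $M$ choices, $t'+d$ is a stopping time.

Apply Lemma 1 with $\xi_s=U_{s-w}-\beta C_s$, $\ell=2w$ and $\zeta=t'+d$. The quantity $\mathbb E\xi_s+\theta\mathbb E|\xi_s|+(1+\theta)\psi_g$ is at most the summand of (1). Thus

$$-\sum_{t'<s\le t}Y_s\le b_0+2d+Z\quad\text{for all }t.$$

The run can end only if $Z>B-b_0-2w$ for one of the $M$ choices. Lemma 1 and $4w+1\le5w$ give the stated probability.

If level $g+1$ is never reached, each $t$ is processed at some level $g'\le g$, and $C_t(g')\ge C_t(g)$. Each of these runs hides fewer than $M$ proposals. ∎

### A.4 Proof of Corollary 1

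**Lemma 2.** Let $\pi\le\kappa$, and let $y$ be a window of $w$ consecutive observations.

(a) Suppose that $y$ lies in one segment, with parameters $(\mu,\sigma)$. With probability at least $1-2e^{-2n}$ it is *good*, meaning that $|m(y)-\mu|\le10\kappa\sigma$ and $|s(y)-\sigma|\le10\kappa\sigma$. On a good window, for all $c\ge1$ and all $x$,

$$\overline a(\mu+\sigma x;y)\ge c\ \Rightarrow\ |x|\ge\gamma c,\qquad|x|\ge c\ \Rightarrow\ \overline a(\mu+\sigma x;y)\ge\gamma c.\tag{3}$$

(b) Suppose that $y$ meets at most two segments, with the same variance $\sigma^2$. Then $s(y)\ge\gamma\sigma$ with probability at least $1-4e^{-2n}$.

*Proof.* (a) The distribution function of the standardized points is within $\pi$ of $\Phi$. Since $w\kappa^2=n$, the DKW inequality puts the empirical one within $2\kappa\le0.02$ of $\Phi$ with the stated probability.

The function $\Phi^{-1}$ is $3.3$-Lipschitz on $[0.23,0.77]$, so each of the three standardized quartiles has error at most $6.6\kappa$. As $2\Phi^{-1}(3/4)>1.34$, the window is good. The implications follow from $c(1-10\kappa)-10\kappa\ge\gamma c$ and $(c-10\kappa)/(1+10\kappa)\ge\gamma c$.

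(b) Apply the DKW inequality to each piece, with deviation $w\kappa/w'$ for a piece of size $w'$. With the stated probability, every closed interval of length $2c\sigma$ contains at most $w(2\Phi(c)-1+5\kappa)$ points of $y$.

The interquartile interval contains at least $w/2$ points. Its half-length $c\sigma$ therefore satisfies $\Phi(c)\ge3/4-2.5\kappa$. Hence $s(y)/\sigma\ge1-13\kappa\ge\gamma$. ∎

By (a), a normal point scores at least $z_g$ against a window of its own segment with probability at most $2\bar\Phi(\gamma z_g)+2e^{-2n}=\psi_g$. Proposition 1(b) and Theorem 1 now give Corollary 1. ∎

### A.5 Proof of Theorem 2

The following lemma bounds the probability that a new segment imitates an anomaly.

**Lemma 3.** Let $d\ge1$ and $y>v>0$, and let $e_0,\dots,e_d$ be iid $\mathcal N(\mu',\sigma'^2)$. Then $\mathbb P(|e_0|\ge y,\ \|(e_1,\dots,e_d)\|_2\le v\sqrt d)$ is at most each of

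$$\exp\Big(-\frac{d(y-v)^2}{2(d+1)\sigma'^2}\Big)\qquad\text{and}\qquad\Big(1+\frac{d(y-v)^2}{(d+1)^2v^2}\Big)^{-d/2}.$$

*Proof.* Let $\bar e$ be the mean of $e_1,\dots,e_d$, and let $D=e_0-\bar e$. Then $D\sim\mathcal N(0,\sigma'^2(d+1)/d)$. On the event considered, $|\bar e|\le v$, so $|D|\ge y-v$. The inequality $2\bar\Phi(x)\le e^{-x^2/2}$ gives the first bound.

Given $D$, the vector $(e_1,\dots,e_d)$ is Gaussian with covariance

$$\sigma'^2\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{d(d+1)}\Big)\succeq\frac{d\,\sigma'^2}{d+1}\,\mathrm{Id}.$$

It is thus an isotropic centered Gaussian vector plus an independent shift. By Anderson's inequality, the conditional probability of the ball is at most $\mathbb P(\chi_d^2\le(d+1)v^2/\sigma'^2)$.

Let $\chi_1^2$ and $\chi_d^2$ be independent, and put $c=d(y-v)^2/((d+1)^2v^2)$. The probability in the lemma is at most

$$\mathbb P\Big(\chi_1^2\ge\frac{d(y-v)^2}{(d+1)\sigma'^2},\ \chi_d^2\le\frac{(d+1)v^2}{\sigma'^2}\Big)\le\mathbb P(\chi_1^2\ge c\chi_d^2)\le\mathbb Ee^{-c\chi_d^2/2}=(1+c)^{-d/2}.\qquad∎$$

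The proof of the theorem selects a level close to $z$ and verifies (1) at that level. Note that $e^{-2n}\le\pi^2$ and that $w$ is polylogarithmic in $1/\pi$.

**Step 1: Choice of the level.** We may assume $z\le e^{3n}$. Indeed, lowering $z$ to this value cannot decrease $q(z)$, and it preserves the hypotheses because $u(e^{3n})=o(\pi)$ and $I_d(e^{3n})\ge2\Lambda$ for $d\ge1$. For $d=0$, (Delay) does not involve $z$.

Write $u,q,\rho$ for the values at $z$. The condition on the oracle FDP gives $u=O(\pi)$. Hence $\varepsilon\pi\le\rho=O(\pi)$ and $z^2\ge(2-o(1))\Lambda$. Since $z_G\ge e^{20n}$, for small $\pi$ there is a level $g\in\{1,\dots,G\}$ with

$$z_{g+3}\le z<z_{g+4}.$$

In particular, $z_{g-1}\ge\gamma^5z$. If $z^2\le6\Lambda$, the bound $\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge1$ gives

$$\bar\Phi(\gamma^5z)\le\bar\Phi(z)e^{100\kappa z(z+1)}=(1+o(1))\bar\Phi(z).$$

If $z^2>6\Lambda$, then $\bar\Phi(\gamma^5z)=o(\pi)$. In both cases,

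$$\psi_g\le(\alpha-\varepsilon)\rho+o(\pi).\tag{4}$$

The level $g$ is now omitted from the notation, and all $o(\cdot)$ terms are uniform in $t$.

**Step 2: Interior points.** Call $t$ interior if $[t-w,t+w]$ lies in one segment. For such a point, consider the event that the left window is good, none of the next $d$ points is an anomaly, and

$$\|(x_{t+1},\dots,x_{t+d})\|_2\le\sqrt d+\tfrac12\log n.$$

This event is independent of $(A_t,X_t)$. It has probability $1-o(1)$, by Lemma 2, $d\pi\to0$ and Gaussian concentration. On it, since $\kappa\sqrt d\le1/n$, we have for large $n$

$$\|(e_{t,1},\dots,e_{t,d})\|_2\le\frac{\sqrt d+\frac12\log n+10\kappa\sqrt d}{1-10\kappa}\le\sqrt d+\log n.$$

By (3), $|x_t|\ge z$ then implies $C_t=1$.

Next, suppose that both windows are good and $C_t=1$. Then $S_t^-\ge z_{g+2}$, and (3) gives successively $|x_t|\ge z_{g+1}$ and $S_t^+\ge z_g$. So $H_t=1$. Therefore

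$$\mathbb EC_t\ge(1-o(1))\rho,\qquad\mathbb E[A_tC_t]\ge(1-o(1))\pi q,\qquad\mathbb EU_t\le4e^{-2n}=o(\pi).\tag{5}$$

**Step 3: Points near a breakpoint.** We show that every non-interior point satisfies

$$\mathbb EU_t\le\mathbb EC_t=o(\pi L/w).\tag{6}$$

If $t\le w$, then $C_t=0$. Otherwise $t\in[\tau-w,\tau+w-1]$ for a breakpoint $\tau>1$.

If $t<\tau$, then $[t-w,t]$ lies in one segment. By (3), $\mathbb EC_t\le\pi+\psi_g=O(\pi)$, which gives (6).

If $t\ge\tau$, then $[t,t+d]$ lies in one segment. Suppose first that $d\ge1$. Condition on the left window and on the absence of anomalies in $[t,t+d]$. The $e_{t,j}$ are then iid Gaussian, so Lemma 3 applies with

$$y=z_{g+2}\ge\gamma^2z,\qquad v=1+\frac{\log n}{\sqrt d}=o(\sqrt\Lambda).$$

Thus $y-v\ge(1-o(1))z$. In both classes, $I_d(cz)\ge c^2I_d(z)$ for $0\le c\le1$.

- In (Mean), Lemma 2(b) gives $\sigma'\le1/\gamma$ except with probability $4e^{-2n}$. The first bound of Lemma 3 is then at most $e^{-(1-o(1))I_d(z)}$.
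- In (MeanVar), the second bound is $(1+x/V)^{-d/2}$, where $x=(y-v)^2/(d+1)$ and $V=v^2(d+1)/d\ge1$. If $d\ge\sqrt\Lambda$, then $V=1+o(1)$, and we use $\log(1+x/V)\ge V^{-1}\log(1+x)$. If $d<\sqrt\Lambda$, we use $\log(1+x/V)\ge\log(1+x)-\log V$, together with $\frac d2\log V\le\sqrt d\log n+\frac12=o(\Lambda)$.

In all cases, and trivially when $d=0$,

$$\mathbb EC_t\le(d+1)\pi+4e^{-2n}+\exp\{-(1-o(1))I_d(z)+o(\Lambda)\}.$$

Since $I_d(z)\ge0$ and $J\le\Lambda$, (Delay) bounds the last term by $e^{-J-\varepsilon\Lambda+o(\Lambda)}=\pi L\,\pi^{\varepsilon-o(1)}$. As $w(d+1)/L\to0$, (6) follows.

**Step 4: The drift condition.** An interval $\mathcal I$ contains at most $2w|\mathcal I|/L+4w$ non-interior points. By (5) and (6),

$$\sum_{t\in\mathcal I}\mathbb EU_{t-w}\le o(\pi)|\mathcal I|+4w,\qquad\sum_{t\in\mathcal I}\mathbb EC_t\ge(1-o(1))\rho|\mathcal I|-4w.$$

With (4), $\theta\to0$ and $\beta\to\alpha$, the left side of (1) is at most $(-\varepsilon\rho+o(\pi))|\mathcal I|+12w$. Since $\rho\ge\varepsilon\pi$, condition (1) holds with $b_0=12w$ for small $\pi$.

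We have $M=O(n^{15})$ and $B-b_0-6w\ge5wn^2$. The exceptional probability in Proposition 2 is therefore at most $5wMe^{-n}$, which tends to zero.

**Step 5: Conclusion.** Let $N'=\sum_{t\le T}A_tC_t$. All but $o(T)$ points up to $T$ are interior, so (5) gives $\mathbb EN'\ge(1-o(1))\pi qT$. Terms more than $2w$ apart are independent, and $\mathbb E[A_sA_t]=\pi^2$ for $s\ne t$. Hence

$$\mathrm{Var}\,N'\le T(\pi+4w\pi^2)=O(\pi T).$$

Also, $N_T/(\pi T)\to1$ in probability. On the event of Proposition 2, at least $N'-GM$ anomalies are detected up to $T$, and $GM=O(n^{18})=o(\pi T)$. Chebyshev's inequality now gives the bound on $FNP_T$.

On the same event, the last run never ends. Its account pays a positive constant at every step, so it has infinitely many proposals and $R_t\to\infty$. Theorem 1(i) gives the final claim. ∎

### A.6 Proof of Theorem 3

The breakpoints are drawn at random, and it suffices to bound the risk averaged over this prior. Steps 1 to 3 treat the case $I:=I_d(z)\le J-\varepsilon\Lambda$. In this case $I\le\Lambda$ and $L\le\pi^{\varepsilon-1}$, so $d\pi\to0$ and $L=o(T)$.

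**Step 1: The prior.** The first segment has reference law $\mathcal N(0,1)$. Call $t$ eligible if the segment containing $t-1$ already has at least $L$ points at time $t-1$. At an eligible time, a new segment starts with probability $h=1/(L\Lambda)$. Its parameters are obtained from the previous ones by $(\mu,\sigma)\mapsto(\mu+\sigma\mu',\sigma\sigma')$, where:

- in (Mean), $\mu'=z/(d+1)$ and $\sigma'=1$;
- in (MeanVar), $\mu'=0$ and $\sigma'^2=1+z^2/(d+1)$.

In both classes, $Q$ is uniform on $[z,z+\sigma']$. Every segment has at least $L$ points. The expected number of ineligible times up to $T$ is at most $L(1+hT)=o(T)$.

**Step 2: Two explanations of the same data.** Condition on the detector's randomization and on all observations, labels and breakpoints before an eligible time $t$. The status $\delta_t$ is then a function of $e=(e_0,\dots,e_d)$, the vector $(X_t,\dots,X_{t+d})$ standardized with the parameters in force at time $t-1$. Consider two events.

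- $\mathcal E_1$: there is no breakpoint in $[t,t+d]$, and $t$ is the only anomaly there. Its probability is $\pi(1-\pi)^d(1-h)^{d+1}$. Given $\mathcal E_1$, the vector $e$ has the density $f_1$ of $Q\otimes\mathcal N(0,1)^{\otimes d}$.
- $\mathcal E_0$: $t$ is a breakpoint and $[t,t+d]$ contains no anomaly. Its probability is $h(1-\pi)^{d+1}$. Since $d<L$, given $\mathcal E_0$ the vector $e$ has the density $f_0$ of $\mathcal N(\mu',\sigma'^2)^{\otimes(d+1)}$.

We claim that, under $f_1$,

$$\log(f_1/f_0)\le I+O_{\mathbb P}(\sqrt\Lambda).\tag{7}$$

In (Mean), we have $(z-\mu')^2+d\mu'^2=2I$ and $z\le e_0\le z+1$. Therefore

$$\log\frac{f_1}{f_0}=-\log\phi(0)+\frac{(e_0-\mu')^2+d\mu'^2}2-\mu'\sum_{j=1}^de_j\le I+\sqrt{2I}+2-\mu'\sum_{j=1}^de_j.$$

The last term is centered, with variance $d\mu'^2\le2I$.

In (MeanVar), put $c=1-\sigma'^{-2}$. Then $z^2/\sigma'^2=(d+1)c$ and $dc\le2d\log\sigma'=2I$. Since $z\le e_0\le z+\sigma'$,

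$$\log\frac{f_1}{f_0}=-\log\phi(0)+\frac{e_0^2}{2\sigma'^2}+I-\frac c2\sum_{j=1}^de_j^2\le I+\sqrt{2I+1}+2-\frac c2\sum_{j=1}^d(e_j^2-1).$$

The last term is centered, with variance $dc^2/2\le I$. As $I\le\Lambda$, this proves (7) in both classes.

**Step 3: Few alarms can be true.** Let $\Gamma=\{f_1\le e^{I+\varepsilon\Lambda/2}f_0\}$. By (7), $\Gamma$ has $f_1$-probability $1-o(1)$. The ratio of the probabilities of $\mathcal E_1$ and $\mathcal E_0$ is at most $2\pi/h=2\Lambda e^{-J}$. Under the conditioning of Step 2, it follows that

$$\mathbb P(\delta_t=1,\ \mathcal E_1,\ e\in\Gamma)\le\eta\,\mathbb P(\delta_t=1,\ \mathcal E_0),\qquad\eta=2\Lambda\pi^{\varepsilon/2}.$$

Given $A_t=1$, the event $\mathcal E_1$ fails with probability at most $d\pi+(d+1)h=o(1)$. The ineligible times contain $o(\pi T)$ anomalies in expectation. Summing over $t$ shows that, uniformly over all detectors,

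$$\mathbb E\sum_{t\le T}A_t\delta_t\le\eta\,\mathbb ER_T+o(\pi T),\qquad\eta\Lambda\to0.\tag{8}$$

**Step 4: The case $z^2\le(2-\varepsilon)\Lambda$.** Take a single $\mathcal N(0,1)$ segment, with $Q$ uniform on $[z,z+1]$. Given all other pairs and $X_t$, the odds that $A_t=1$ are at most

$$\frac{\pi}{(1-\pi)\phi(z+1)}\le\pi^{\varepsilon/2-o(1)}.$$

So (8) holds again, with $\eta$ equal to this bound.

**Step 5: Conclusion.** Let $N_0=\lceil\Lambda\pi T\rceil$. Apply (8) to the detector that keeps only the first $N_0$ alarms, which uses the same information and the same delay. Its expected number of true alarms is $o(\pi T)$. Recall that $N_T/(\pi T)\to1$ in probability.

On $\{R_T\le N_0\}$, the two detectors agree up to $T$, so $FNP_T\ge1-o_{\mathbb P}(1)$. On $\{R_T>N_0\}$, we have $FDP_T\ge1-N_T/N_0=1-o_{\mathbb P}(1)$. Hence $FDP_T+FNP_T\ge1-o_{\mathbb P}(1)$, and taking expectations completes the proof. ∎

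### A.7 Proof of Corollary 2

Here $J/\Lambda\to1-a$. For $z=\sqrt{2r\Lambda}$, the ratio $I_d(z)/\Lambda$ tends to $rd/(d+1)$ in (Mean) and to $\frac\nu2\log(1+2r/\nu)$ in (MeanVar). The value $r^*$ is the maximum of $1$ and the value of $r$ at which this limit equals $1-a$.

If $r>r^*$, then $q(z)=1$, $u(z)=o(\pi)$, and (Delay) holds for small $\varepsilon$. Corollary 1 and Theorem 2 apply. If $r<r^*$, Theorem 3 applies.

The last two inequalities of the corollary say that the limit of $I_d(z)/\Lambda$ at $r=1$ exceeds $1-a$. Every threshold satisfying the oracle FDP condition has $z^2\ge(2-o(1))\Lambda$. So (Delay) then holds automatically, after decreasing $\varepsilon$ if necessary.

If the inequality is strictly reversed, then $r^*>1$. For $r\in(1,r^*)$, the oracle detects every anomaly of the law $Q$ given by Theorem 3, with vanishing FDP. Any detector with $FDR_T\le\alpha$ on the class has worst-case $FNR_T\ge1-\alpha-o(1)$. ∎
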